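\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\DeclareMathOperator{\vc}{vc}

\begin{document}
\title{A note on the arithmetic of inputs and the sample complexity of Sontag's neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the VC dimension of Sontag's sigmoidal network on any finite set of real inputs equals, up to absolute constant factors, the size of the largest subset with distinct subset sums. No margin is assumed. Let $D_n$ be the expected size of such a subset in a sample of $n$ inputs. Under every input distribution, empirical means converge uniformly at the rate $n^{-1/2}\sum_{k\le n}D_kk^{-3/2}$, up to absolute constants and an additive $n^{-1/2}$. The optimal learning error has order $D_n/n$ under a mild growth condition on $D_n$. It follows that for this network PAC learnability and the uniform Glivenko--Cantelli property coincide under every family of distributions.
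\end{abstract}

\section{Introduction}

The subject of this note is the following question.

{\em Sontag's network has one real weight and infinite VC dimension. How much of this capacity can it use on a given set of inputs, and which property of an input distribution decides how many examples are needed to train it?}

Sontag \cite{sontag} proved that his network $\mathcal N$ shatters every rationally independent finite set; see also \cite{HKN}. Pestov \cite{pestov}, building on Benedek and Itai \cite{BI}, placed atoms on an infinite set with all finite subsets shattered, and so made the sample complexity of $\mathcal N$ grow arbitrarily fast. He also proved that $\mathcal N$ is Glivenko--Cantelli exactly under the purely atomic distributions. On the supports he uses, $\mathcal N$ behaves as the class of all subsets, so only the masses of the atoms matter. On a general support, such as the integers, their positions matter too.

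Here we identify the quantity that accounts for the positions. A finite set is {\em dissociated} if its subset sums are all distinct. The {\em additive dimension} $\dim A$ is the largest size of a dissociated subset of $A$. We prove that the VC dimension of $\mathcal N$ on $A$ lies between $\frac1{120}\dim A$ and $25\dim A$ (Theorem \ref{th:vc}). We then express through additive dimension the rate of uniform convergence under every distribution (Theorem \ref{th:gc}) and the learning curve under every sufficiently regular one (Theorem \ref{th:learn}).

The closest earlier results belong to harmonic analysis. Pisier \cite{pisier} showed that Sidon sets are those whose finite subsets have dissociated parts of proportional size. Graham and Hare \cite{GH} found in Sidon sets proportional parts on which characters approximate all unimodular functions. Our lower bound on the VC dimension is thus essentially known; we derive it from a small ball estimate needed later. In the other direction, Hare and Ramsey \cite{HR} proved that a set on which characters realize all signs {\em with a fixed margin} is Sidon. But a binary output network has no margin, and none can be recovered (Example \ref{ex:margin}). The usual margin-free method, counting sign patterns of polynomials \cite{warren}, gives $O(d\log d)$ for $d=\dim A$, which is too weak for what follows. We get the linear bound from Forster's theorem on sign rank \cite{forster}. Similarly, sharp estimates of suprema are classical for random sums of the exponentials $e^{iwx}$ \cite{MP}, but they rest on stationarity in $w$, which thresholding destroys.

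We treat finite sets first and distributions second. One by-product is a negative answer to Problem 2 of \cite{pestov}: there is no non-atomic distribution under which $\mathcal N$ is learnable. Some remaining questions are listed in the Conclusion.

\section{Shattering and additive dimension}

\subsection{The network and its patterns}

The network $\mathcal N$ outputs the sign of $2\cos(wx)/(\alpha(1+w^2x^2))$, where $\alpha>0$ is fixed and $w\in\R$ is the weight. Its output functions are therefore
\[f_w(x)=\begin{cases}1,&\cos wx\ge0,\\-1,&\cos wx<0.\end{cases}\]
For $x\in\R^n$ let
\[F(x)=\{(f_w(x_1),\ldots,f_w(x_n))\colon w\in\R\}.\]
Write $\vc A$ for the largest size of a subset of $A$ shattered by $\mathcal N$. For a tuple $x$, the symbols $\vc x$ and $\dim x$ refer to its set of entries, and $x_I$ is the subtuple indexed by $I$. The Hamming distance on $\{\pm1\}^n$ is $d_H$, and $\delta=d_H/n$.

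We use two known results.

\begin{theorem}[Sauer--Shelah, in Pajor's form \cite{pajor}]
\label{th:sauer}
A family $F\subseteq\{\pm1\}^n$ shatters at least $|F|$ sets of coordinates. In particular, if all shattered sets have size at most $t$, where $0<t\le n$, then $|F|\le(en/t)^t$.
\end{theorem}

\begin{theorem}[Forster \cite{forster}]
\label{th:forster}
If a real $N\times N$ matrix has non-zero entries whose signs form a Hadamard matrix, then its rank is at least $\sqrt N$.
\end{theorem}

Let $\Sigma(A)$ be the set of subset sums of $A$. The next lemma is a standard kind of application of Theorem \ref{th:sauer}.

\begin{lemma}
\label{l:sums}
If $|A|=n$ and $\dim A\le t$, where $0<t\le n$, then $|\Sigma(A)|\le(en/t)^t$.
\end{lemma}

\begin{IEEEproof}
Give the elements of $A$ the costs $1,2,4,\ldots$, and represent each subset sum by the cheapest subset having that sum. It is enough to show that a set $B$ shattered by the representatives is dissociated. If it is not, there are distinct disjoint $B_1,B_2\subseteq B$ with equal sums, $B_2$ being the cheaper. Some representative $S$ has $S\cap B=B_1$. Then $(S\setminus B_1)\cup B_2$ has the same sum as $S$ and costs less, a contradiction.
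\end{IEEEproof}

\subsection{The network with a random weight}
\label{s:random}

Fix $x\in\R^n$ and choose $w$ uniformly in $[0,W]$. As $W\to\infty$, the point $(wx_1,\ldots,wx_n)$ of the torus $(\R/2\pi\Z)^n$ converges in law, because its Fourier coefficients converge. The limit $\theta$ satisfies, for $m\in\Z^n$,
\begin{equation}
\label{eq:weyl}
\E e^{i\langle m,\theta\rangle}=\begin{cases}1,&\langle m,x\rangle=0,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Each $\theta_i$ is either uniform or identically zero, so $\cos\theta_i\ne0$ almost surely. Hence the law of $(f_w(x_i))_{i\le n}$ converges to the law $P_x$ of $Y=(\operatorname{sgn}\cos\theta_i)_{i\le n}$. The measure $P_x$ is supported on $F(x)$, and its marginal on $I$ is $P_{x_I}$.

\begin{lemma}
\label{l:ball}
If $Y$ has law $P_x$, then for each $\sigma\in\{\pm1\}^n$
\[\E e^{-d_H(Y,\sigma)}\le e^{-(\dim x)/20}.\]
\end{lemma}

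\begin{IEEEproof}
Passing to a subtuple, we may assume that $x$ consists of $d=\dim x$ distinct points forming a dissociated set. We start with the Riesz product proof of Rudin's inequality. For $|u|\le1$, convexity gives $e^{au}\le\cosh a+u\sinh a$. So for any signs $\tau_i$ and $q\in\{1,2\}$,
\begin{align}
\E e^{a\sum\tau_i\cos q\theta_i}
&\le\E\prod_i(\cosh a+\tau_i\sinh a\cos q\theta_i)\notag\\
&=\cosh^da\le e^{a^2d/2}.\label{eq:rudin}
\end{align}
The equality holds by (\ref{eq:weyl}), as no non-trivial combination of the $x_i$ with coefficients $0,\pm q$ vanishes.

On $[-1,1]$ the indicator of $\{u<0\}$ is at least $(u^2-u)/2$. Taking $u=\sigma_i\cos\theta_i$ and summing, we see that $Z=d_H(Y,\sigma)$ satisfies
\[Z\ge\frac d4+\frac14\sum_i\cos2\theta_i-\frac12\sum_i\sigma_i\cos\theta_i.\]
By the Cauchy--Schwarz inequality and (\ref{eq:rudin}), used with $a=1/5$ and $a=2/5$,
\[\E e^{-Z}\le\E e^{-2Z/5}\le e^{-d/10}e^{d/100}e^{d/25}=e^{-d/20}.\]
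\end{IEEEproof}

\subsection{The VC dimension on a given set}

\begin{theorem}
\label{th:vc}
For every finite $A\subset\R$,
\[\tfrac1{120}\dim A\le\vc A\le25\dim A.\]
\end{theorem}

\begin{IEEEproof}
Let $x$ list a dissociated subset of $A$ of size $d\ge1$. By Lemma \ref{l:ball}, every pattern has $P_x$-probability at most $e^{-d/20}$. Since $120<e^5$,
\[|F(x)|\ge e^{d/20}>(120e)^{d/120},\]
and Theorem \ref{th:sauer} gives $\vc x>d/120$.

For the upper bound we may assume that $A$ itself is shattered and that $|A|=n\ge1$. For each $B\subseteq A$ choose a weight $w_B$ such that $\cos w_Bx<0$ exactly for those $x\in A$ which lie in $B$. Choose $\gamma>0$ smaller than the absolute values of all these negative cosines. Form the $2^n\times2^n$ matrix
\[M_{B,S}=\prod_{x\in S}(\cos w_Bx+\gamma),\qquad B,S\subseteq A.\]
Its entries are non-zero, and their signs $(-1)^{|B\cap S|}$ form a Hadamard matrix. By Theorem \ref{th:forster}, $M$ has rank at least $2^{n/2}$.

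On the other hand, expand each product into exponentials. Every column of $M$ is then a linear combination of the vectors $(e^{iw_B\lambda})_{B\subseteq A}$ with $\lambda\in\Sigma(A)-\Sigma(A)$. So the rank is at most $|\Sigma(A)|^2$. Since $25e<68<2^{25/4}$,
\[|\Sigma(A)|\ge2^{n/4}>(25e)^{n/25}.\]
Lemma \ref{l:sums} now gives $\dim A>n/25$.
\end{IEEEproof}

\begin{example}
\label{ex:margin}
Shattering may require arbitrarily small margins. Let $1,u_1,\ldots,u_n$ be linearly independent over the rationals, and let $A=\{u_j,\ u_j+j\colon 1\le j\le n\}$. As $t$ varies, the pair $(\cos t,\cos(t+j))$ takes all four strict sign patterns. By Kronecker's theorem, the numbers $wu_j$ can be prescribed approximately modulo $2\pi$ while $w$ is close to $1$ modulo $2\pi$. So $A$ is shattered.

Now let $w$ give opposite labels to $u_j$ and $u_j+j$ for all $j$. By Dirichlet's theorem, some $wj$ with $1\le j\le n$ is within $2\pi/n$ of $2\pi\Z$. For this $j$ we have $|\cos wu_j|\le2\pi/n$.
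\end{example}

Recall that $\Lambda\subseteq\R\setminus\{0\}$ is a {\em Sidon set} if, for some $K$, all finite sums over $\Lambda$ satisfy $\sum|a_x|\le K\sup_w|\sum a_xe^{iwx}|$. By Pisier's theorem \cite{pisier}, valid in every discrete abelian group, this holds if and only if $\dim A/|A|$ is bounded away from zero over non-empty finite $A\subseteq\Lambda$. We conclude:

\begin{corollary}
A set $\Lambda\subseteq\R\setminus\{0\}$ is Sidon if and only if $\mathcal N$ shatters a fixed positive proportion of each of its finite subsets. In particular, if $\mathcal N$ shatters all finite subsets of $\Lambda$, as the construction in \cite{pestov} requires, then $\Lambda$ is Sidon.
\end{corollary}

\begin{remark}
The proof of the upper bound works in any abelian group, with real parts of characters in place of cosines. So a set is Sidon whenever each $\pm1$-valued function on it is at distance $<\sqrt2$, at every point, from some character. Theorem 5 of \cite{HR} gives this with a fixed $\e<\sqrt2$ in place of $\sqrt2$. With ``$\le\sqrt2$'' the statement fails for the odd integers (\cite{HR}, Example 6).
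\end{remark}

\begin{remark}
\label{r:general}
The method also covers larger networks. Suppose that for each input $x$ the network thresholds a polynomial of degree at most $r$ in $p$ real parameters and in $\cos w_jx$, $\sin w_jx$, $j\le m$. In the expansion of a column of $M$, the frequency of each $w_j$ is a sum of $r$ elements of $\Sigma(A)-\Sigma(A)$. Thus a shattered set $A$ of size $n$ satisfies
\[2^{n/2}\le(rn+1)^p|\Sigma(A)|^{2rm}.\]
By Lemma \ref{l:sums}, the VC dimension on any finite set $A$ is at most $C(m,p,r)(1+\dim A)$. This includes networks with one hidden layer of $m$ sinusoidal units and all weights and biases trainable.
\end{remark}

\section{Additive dimension determines the rates}

Let $X_1,X_2,\ldots$ be i.i.d. with a Borel distribution $\mu$ on $\R$. For $X=(X_1,\ldots,X_n)$ put
\[D_n=\E\dim X,\quad V_n=\E\vc X,\quad H_n=\E\ln|F(X)|.\]
The set of tuples admitting a given pattern is a projection of a $\sigma$-compact set, hence Borel, and the suprema over $w$ below are universally measurable.

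\subsection{Random samples}

\begin{observation}
\label{o:D}
The sequence $D_n$ is non-decreasing. The sequence $D_n/n$ is non-increasing and converges to the mass of the non-atomic part of $\mu$.
\end{observation}

\begin{IEEEproof}
The first claim is clear. Deleting a random entry of an $(n+1)$-tuple retains on average the fraction $n/(n+1)$ of a largest dissociated subtuple, which gives the second. By Fubini's theorem, the sample points that are not atoms are almost surely distinct and form a dissociated set. If the atoms have masses $p_i$, the expected number of distinct atoms in the sample is at most $\sum_i\min(1,np_i)=o(n)$. This identifies the limit.
\end{IEEEproof}

A direct use of the Sauer--Shelah bound would cost a logarithm. The following averaged form, valid for any concept class, avoids the loss. The idea of integrating the mean size of a weighted random set is borrowed from the occupancy method \cite{DJPR}.

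\begin{lemma}
\label{l:entropy}
For every $n$,
\[H_n\le\sum_{k=1}^n\frac{V_k}k\le25\sum_{k=1}^n\frac{D_k}k.\]
\end{lemma}

\begin{IEEEproof}
Fix $x\in\R^n$. Let $\mathcal S$ be the family of coordinate sets shattered by $F(x)$, and let $z(t)=\sum_{S\in\mathcal S}t^{|S|}$. For $0<t\le1$ let $S_t$ take each value $S\in\mathcal S$ with probability $t^{|S|}/z(t)$. Since $z(0)=1$, Theorem \ref{th:sauer} gives
\[\ln|F(x)|\le\ln z(1)=\int_0^1\E|S_t|\,\frac{dt}t.\]
The family $\mathcal S$ is closed under taking subsets. So, given $S_t\setminus\{i\}$, the probability that $i\in S_t$ is $0$ or $t/(1+t)$. In particular it is at most $t$ given $S_t\cap\{1,\ldots,i-1\}$. Generating the coordinates in turn, we can therefore couple $S_t$ with a set $I\supseteq S_t$ that contains each index independently with probability $t$. As $S_t$ is shattered, $|S_t|\le\vc x_I$. Averaging over $x$,
\[H_n\le\sum_{k=1}^nV_k\binom nk\int_0^1t^{k-1}(1-t)^{n-k}dt=\sum_{k=1}^n\frac{V_k}k.\]
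The second inequality follows from Theorem \ref{th:vc}.
\end{IEEEproof}

\subsection{The rate of uniform convergence}

We need the majorizing measure theorem. Below, $g=(g_1,\ldots,g_n)$ is a standard gaussian vector.

\begin{theorem}[Talagrand \cite{talagrand}, Ch. 2]
\label{th:mm}
There is an absolute constant $L$ such that every finite non-empty $F\subset\R^n$ has non-empty subsets $T_j$, $j\ge0$, with $|T_j|\le2^{2^j}$ and
\[\max_{y\in F}\sum_{j\ge0}2^{j/2}\min_{t\in T_j}\|y-t\|_2\le L\,\E\max_{y\in F}\langle g,y\rangle.\]
\end{theorem}

Define
\begin{align*}
U_n&=\E\sup_w\Big|\frac1n\sum_{i=1}^nf_w(X_i)-\E_\mu f_w\Big|,\\
J_n&=1+\sum_{k=1}^n\frac{D_k}{k^{3/2}}.
\end{align*}

\begin{theorem}
\label{th:gc}
There are absolute constants $c,C>0$ such that for every distribution $\mu$ and every $n\ge1$,
\[cJ_n\le1+\sqrt n\,U_n\le CJ_n.\]
In particular, $U_n=O(n^{-1/2})$ if and only if $\sum_kD_kk^{-3/2}<\infty$.
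\end{theorem}

\begin{IEEEproof}
Let $\xi_i$ be independent uniform signs, and put
\[Q_n=\E\sup_w\Big|\sum_{i=1}^n\xi_if_w(X_i)\Big|.\]
The symmetrization inequalities (\cite{VW}, Section 2.3) give $nU_n\le2Q_n$ and $Q_n\le2nU_n+\sqrt n$. So it suffices to compare $1+Q_n/\sqrt n$ with $J_n$.

In the first two steps we fix $x\in\R^n$, write $F=F(x)$, and let $I_k$ be a uniformly random $k$-element set of indices, $1\le k\le n$. All constants $C_i$ are absolute.

{\em Step 1: the upper bound.} Put $h_k=\E\ln|F(x_{I_k})|$ and $b_k=1+h_k$; both are non-decreasing in $k$. We construct nets by random extraction, as in \cite{dudley}.

A subset of $F$ with pairwise $\delta$-distances exceeding $4b_k/k$ has at most $e^{2h_k}$ elements. Indeed, otherwise take $N$ of its elements, where $e^{2h_k}<N\le2e^{2h_k}$. The probability that some two agree on $I_k$ is at most
\[\tfrac12N^2e^{-4b_k}\le2e^{-4}<\tfrac12.\]
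Hence $h_k\ge\frac12\ln N>h_k$, which is absurd. A maximal separated subset is therefore a net $E_k$ in $F$ of $\delta$-radius $4b_k/k$, with $\ln|E_k|\le2b_k$. For $k=n$ we take $E_n=F$, which has both properties.

Let $1=k_0<\dots<k_m=n$ list the powers of two below $n$, followed by $n$. Let $\pi_jy$ be a point of $E_{k_j}$ nearest to $y\in F$, and let $\pi_{-1}y=0$. Then $y=\sum_{j=0}^m(\pi_jy-\pi_{j-1}y)$. With $k=k_j$, the $j$th summand takes at most $e^{4b_k}$ values. Its Euclidean norm is at most $(48nb_k/k)^{1/2}$. For $j=0$ this is clear, and for $j\ge1$ it follows from $k_j\le2k_{j-1}$ and $\|y-y'\|_2^2=4n\delta(y,y')$.

For $N$ vectors $v$ of norm at most $r$ one has $\E\max_v|\langle\xi,v\rangle|\le r\sqrt{2\ln2N}$. Consequently
\[\E\max_{y\in F}|\langle\xi,y\rangle|\le22\sqrt n\sum_{j=0}^m\frac{b_{k_j}}{\sqrt{k_j}}.\]
The average of $b_k$ over $x$ is $1+H_k$. Apply Lemma \ref{l:entropy}, interchange the sums, and use $\sum_{k_j\ge i}k_j^{-1/2}\le5i^{-1/2}$. The result is
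\begin{equation}
\label{eq:upper}
Q_n\le C_1\sqrt n\,J_n.
\end{equation}

{\em Step 2: a gaussian lower bound.} Put $d_k=\E\dim x_{I_k}$, and let $Y$ have law $P_x$. For every $\sigma$ and every set of indices $I$, Lemma \ref{l:ball} gives
\[\E\exp\big(\tfrac1{20}\dim x_I-d_H(Y_I,\sigma_I)\big)\le1.\]
Average over $I=I_k$ and move this average into the exponent by Jensen's inequality. We obtain
\begin{equation}
\label{eq:scale}
\E e^{-k\delta(Y,\sigma)}\le e^{-d_k/20}.
\end{equation}

Take the sets $T_j$ of Theorem \ref{th:mm} and put $r_j=\E\sqrt{\delta(Y,T_j)}\le1$. Since $Y\in F$,
\begin{equation}
\label{eq:r}
2\sqrt n\sum_{j\ge0}2^{j/2}r_j\le L\,\E\max_{y\in F}\langle g,y\rangle.
\end{equation}
By Markov's inequality, $\delta(Y,T_j)\le4r_j^2$ with probability at least $1/2$. Summing (\ref{eq:scale}) over $\sigma\in T_j$ thus gives $\frac12e^{-4kr_j^2}\le2^{2^j}e^{-d_k/20}$. Hence
\[d_k\le80(2^j+kr_j^2)\quad\text{for all }j,k.\]

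Put $a_j=2^j/r_j^2\in[2^j,\infty]$, and assign to each $k$ the least $j$ with $k\le a_j$. Then $d_k\le160\cdot2^j$. The sum of $k^{-3/2}$ over those $k$ which are assigned $j$ is at most $3$ if $j=0$, and at most $3a_{j-1}^{-1/2}$ if $j\ge1$. Therefore
\[\sum_{k=1}^n\frac{d_k}{k^{3/2}}\le480+960\sum_{j\ge0}2^{j/2}r_j.\]
The average of $d_k$ over $x$ is $D_k$. In view of (\ref{eq:r}),
\begin{equation}
\label{eq:lower}
J_n\le C_2(1+G_n/\sqrt n),
\end{equation}
where $G_n=\E\sup_w\sum_{i\le n}g_if_w(X_i)$.

{\em Step 3: from gaussians to signs.} As in the proof of the multiplier inequality (\cite{VW}, Section 2.9), write $g_i=\xi_i\int_0^\infty1_{\{|g_i|>t\}}\,dt$. This gives
\[G_n\le\int_0^\infty\E Q_{N(t)}\,dt,\]
where $N(t)$ counts the $i\le n$ with $|g_i|>t$, and $Q_0=0$. For $k\le n$ we have $Q_k\le Q_n$ by Jensen's inequality, and $Q_k\le C_1\sqrt kJ_n$ by (\ref{eq:upper}). So for every $s>0$,
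\[G_n\le sQ_n+C_1\sqrt n\,J_n\int_s^\infty\sqrt{\Pr(|g_1|>t)}\,dt.\]
Choose an absolute $s$ making the last integral at most $1/(2C_1C_2)$. Then (\ref{eq:lower}) yields $J_n\le2C_2(1+sQ_n/\sqrt n)$.
\end{IEEEproof}

\subsection{The learning curve}

A learning rule is a Borel map predicting the label of $X_{n+1}$ from this point and the pairs $(X_i,f_w(X_i))$, $i\le n$. Let $R_n$ be the infimum, over all rules, of the supremum over $w$ of the probability of a wrong prediction. The rules may depend on $\mu$. The sample complexity at expected error $\e$ is the least $n$ with $R_n\le\e$.

\begin{theorem}[Haussler, Littlestone and Warmuth \cite{HLW}]
\label{th:hlw}
Let $F\subseteq\{\pm1\}^n$ have VC dimension $d$. There is a rule for predicting any one coordinate from the others which, for each $y\in F$, errs on at most $d$ of the $n$ coordinates.
\end{theorem}

In the next theorem the constants implied by $O$ and $\Theta$ may depend on $\mu$.

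\begin{theorem}
\label{th:learn}
For every $\mu$ and all $k,n\ge1$,
\begin{equation}
\label{eq:learn}
\frac1n\Big(\frac{D_n}{20}-H_k\Big)\le R_k\le\frac{25D_k}k.
\end{equation}
The upper bound is achieved by a rule independent of $\mu$. Moreover:

(a) If $D_{\lambda n}\ge2D_n$ for some integer $\lambda\ge2$ and all large $n$, then $R_n=\Theta(D_n/n)$.

(b) For every $\mu$ and $0\le a<1$, one has $R_n=O(n^{-a})$ if and only if $D_n=O(n^{1-a})$. The same holds with $\Theta$ in place of $O$.
\end{theorem}

\begin{IEEEproof}
If $X_{k+1}$ occurs among the training points, copy its label. Otherwise apply Theorem \ref{th:hlw} to the patterns on the set $\{X_1,\ldots,X_{k+1}\}$, listed in increasing order. By exchangeability, the error probability is at most $V_{k+1}/(k+1)$. This is at most $25D_k/k$ by Theorem \ref{th:vc} and Observation \ref{o:D}.

For the lower bound, take a rule whose error probability is at most $R$ for every $w$. Train it on a sample $X$ of size $k$ and test it at each point of an independent sample $X'$ of size $n$. The expected number of errors is at most $nR$. Average over $w\in[0,W]$ and let $W\to\infty$. By Section \ref{s:random} and bounded convergence, the same bound holds when the labels $(Y,Y')$ have conditional law $P_{(X,X')}$.

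Given $X$ and $X'$, the vector of predictions is a function of $Y$, so it takes at most $|F(X)|$ values. Summing the estimate of Lemma \ref{l:ball} over these values, we find that the number of errors $Z$ satisfies
\[\E(e^{-Z}\mid X,X')\le|F(X)|\,e^{-(\dim X')/20}.\]
Jensen's inequality gives $nR\ge\E Z\ge D_n/20-H_k$, proving (\ref{eq:learn}).

(a) Suppose the hypothesis holds for $n\ge n_0$, and put $\beta=1/\log_2\lambda$. Iterating it and using monotonicity, we get $D_j\le2(j/k)^\beta D_k$ for $n_0\le j\le k$. By Lemma \ref{l:entropy}, there is a $K$ with $H_k\le KD_k$ for all $k\ge n_0$. Fix $i$ with $2^i\ge20(K+1)$. Taking $n=\lambda^ik$ in (\ref{eq:learn}) gives $R_k\ge\lambda^{-i}D_k/k$.

(b) The upper bound in (\ref{eq:learn}) shows that $D_n=O(n^{1-a})$ implies $R_n=O(n^{-a})$. Conversely, let $R_k\le Kk^{-a}$ for all $k\ge1$. Fix an integer $\lambda$ with $500\lambda^{a-1}/(1-a)\le1/2$. For arbitrary $N$ put $M=\max_{n\le N}D_n/n^{1-a}$. If $\lambda\le n\le N$ and $k=\lfloor n/\lambda\rfloor$, then (\ref{eq:learn}) and Lemma \ref{l:entropy} give
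\begin{align*}
D_n&\le20nR_k+500\sum_{j\le k}Mj^{-a}\\
&\le\big(20K(2\lambda)^a+M/2\big)n^{1-a}.
\end{align*}
For $n<\lambda$ we have $D_n/n^{1-a}\le\lambda$. Thus $M\le\max\{\lambda,40K(2\lambda)^a\}$, independently of $N$.

Finally, $D_n=\Theta(n^{1-a})$ implies $R_n=\Theta(n^{-a})$ by (a). The converse follows from the $O$-statement together with $D_n\ge nR_n/25$.
\end{IEEEproof}

Some hypothesis is needed in (a). If $\mu$ has finite support other than $\{0\}$, then $D_n/n=\Theta(1/n)$, while $R_n$ is exponentially small.

For general concept classes, learnability is strictly weaker than the Glivenko--Cantelli property, even under one distribution \cite{BI,pestov}. For $\mathcal N$ there is no gap.

\begin{corollary}
For any family $\mathcal P$ of distributions on $\R$, the following are equivalent:

(i) $\mathcal N$ is PAC learnable under $\mathcal P$;

(ii) $\mathcal N$ is Glivenko--Cantelli uniformly over $\mathcal P$;

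(iii) $D_n/n\to0$ uniformly over $\mathcal P$.

In particular, $\mathcal N$ is PAC learnable under a single distribution if and only if that distribution is purely atomic.
\end{corollary}

\begin{IEEEproof}
Errors and deviations are bounded, so (i) and (ii) can be stated in terms of their expectations. Since $H_k\le k$, (\ref{eq:learn}) gives $D_n/n\le20R_k+20k/n$, and (i) implies (iii). The converse follows from the upper bound in (\ref{eq:learn}). Next,
\[\frac{J_n}{\sqrt n}=\frac1{\sqrt n}+\frac1{\sqrt n}\sum_{k=1}^n\frac{D_k}k\,\frac1{\sqrt k}.\]
This is at least $D_n/n$, and it tends to zero uniformly if $D_k/k$ does. So (ii) and (iii) are equivalent by Theorem \ref{th:gc}. The last assertion follows from Observation \ref{o:D}.
\end{IEEEproof}

\begin{example}
The same masses can give very different sample complexities. Fix $b>0$ and let $p_m$, $m\ge2$, be probabilities proportional to $1/(m\ln^{1+b}m)$.

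First place the mass $p_m$ at $2^m$. Distinct powers of two form a dissociated set, so $D_n$ is the expected number of distinct sample points. This has order $\sum_m\min(1,np_m)=\Theta(n/\ln^bn)$. By Theorem \ref{th:learn}(a), the sample complexity is $\exp(\Theta(\e^{-1/b}))$.

Now place $p_m$ at $m$. A dissociated set of $s$ integers in $[1,2^t]$ satisfies $2^s\le s2^t+1$, so $s=O(t)$ for $t\ge1$. The mass above $2^t$ is $O(t^{-b})$. Hence $D_n=O(t+nt^{-b})$, and we take $t=n^{1/(1+b)}$. In the other direction, the block $[2^j,2^{j+1})$ has mass $\Theta(j^{-1-b})$, so the sample meets $\Omega(t)$ blocks on average. One point from each occupied block with $j$ of a fixed parity gives a dissociated set. Thus $D_n=\Theta(n^{1/(1+b)})$, and the sample complexity is only $\Theta(\e^{-1-1/b})$. For this distribution Theorem \ref{th:gc} gives
\[U_n=\begin{cases}O(n^{-1/2}),&b>1,\\ \Theta(n^{-1/2}\ln n),&b=1,\\ \Theta(n^{-b/(1+b)}),&b<1.\end{cases}\]
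\end{example}

\section{Conclusion}

The capacity of Sontag's network on a set of inputs is, up to constants, the additive dimension of that set. Averaged over samples, this quantity gives the rate of uniform convergence under every distribution, and the learning curve under regular ones. We leave three questions open.

{\em Problem 1.} What are the best constants in Theorem \ref{th:vc} as $\dim A\to\infty$?

{\em Problem 2.} Find an arithmetic expression for the order of $R_n$ valid under every distribution, including those for which $D_n$ grows slowly or irregularly.

{\em Problem 3.} Does every fixed feed-forward architecture with Sontag's sigmoid have VC dimension $O(1+\dim A)$ on each finite set $A$? The sigmoid contains an arctangent. It cancels in $\mathcal N$ but not in general, so Remark \ref{r:general} does not apply.

\end{document}
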